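# Vibrational Control of Cluster Synchronization: The Exact Threshold for Analytic Neuron Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Bassett, and Pasqualetti proposed that deep brain stimulation acts as vibrational control of network connections, and gave a sufficient condition for such control to stabilize cluster synchronization of Kuramoto oscillators. We determine the best convergence rate of this mechanism when the nodes have arbitrary real-analytic dynamics and the synchronized activity is any compact invariant set, possibly chaotic. We assume that the vibrated connections are diffusive, act through one variable, and form connected sites of at least four nodes inside clusters. Their two directions are driven independently, with no amplitude bound. We prove that the infimum of the transverse growth rate over zero-mean periodic inputs equals a lower bound imposed by Liouville's formula. For an attractor, this gives a necessary and sufficient condition for local exponential stabilization. As an application, consider a connected gap-junction network of identical Hodgkin–Huxley neurons with a stable firing cycle. For almost all weights, vibrating any three connections that join four neurons can make synchrony locally stable.

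## I. INTRODUCTION

Deep brain stimulation (DBS) delivers a fast, pre-programmed signal to a small volume of tissue, yet it changes synchrony across large neural circuits. Qin, Bassett, and Pasqualetti [1] suggested that it works as vibrational control: it adds zero-mean oscillations to connection weights and thereby stabilizes a desired pattern of clusters. In their numerical example, vibrating one cluster stabilizes an entire Kuramoto network.

Three features of the brain complicate this hypothesis. Neurons have internal variables, which can make even diffusive coupling desynchronizing [4]. Their activity may be irregular, and an open-loop stimulator does not know which trajectory they follow. Finally, an electrode reaches few connections. This paper asks which synchrony patterns can be stabilized when all three features are present.

**Related work.** Sufficient conditions for vibrational stabilization are given for Kuramoto networks in [1], [2], and for linear time-invariant networks in [3]. For a constant nonderogatory matrix with freely vibrated entries, Meerkov [5] showed that negative trace is necessary and sufficient; see [6] for an analogue with noise. These trace theorems concern an equilibrium and unrestricted actuation.

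For general oscillators, static networks are described by the master stability function [7], and fast switching with bounded weights behaves like its average [8]. Zhang and Strogatz [9] designed commuting temporal networks that outperform static ones, and asked about noncommuting and optimal designs. The effect of the switching rate is studied further in [10]. We know of no earlier formula for the best rate that an open-loop input can guarantee over an arbitrary invariant set.

Our proof uses several known ideas: Lie saturation [11], polynomial approximation from ensemble control [12], invariant cones in representations [13], and the coordinate algebra of a root-graded Lie algebra [14]. Making a cocycle conformal by a suitable choice of metrics is in the spirit of [15].

**Paper contribution.** We obtain three results, under Assumptions 1 and 2 below and without amplitude bounds. First, we find the optimal transverse growth rate (Theorem 1), with no hyperbolicity, genericity, or controllability hypothesis. The main difficulty is that one signal must serve every synchronized trajectory, while the part of the network that it can influence changes dimension from one trajectory to another. Second, for a single site, we express this rate through Lyapunov exponents of the uncontrolled network (Theorem 2). Third, we show that three connections suffice, for almost all weights, in gap-junction networks of identical neurons that have a stable firing cycle and are stable under voltage clamp (Theorem 3). All stability statements are local.

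**Notation.** We write $[X,Y]=XY-YX$. The pseudo-inverse and range of $X$ are $X^\dagger$ and $\operatorname{ran}X$. Symmetric matrices are compared in the semidefinite order. The first basis vector of $\mathbb R^d$ is $\mathbf e$.

## II. PROBLEM FORMULATION AND PRELIMINARY

### A. Problem formulation

Node $i\in\{1,\dots,n\}$ has a state $x_i\in\mathbb R^d$, whose first entry $v_i$ we call its voltage. Given a set $\mathcal E_u$ of vibrated edges, the dynamics are

$$\dot x_i=f_i(x)+\mathbf e\sum_{j:\{i,j\}\in\mathcal E_u}u_{ij}(t)\,h(v_j-v_i), \tag{1}$$

where $h(0)=0$ and $h'(0)=1$. The field $f$ contains the intrinsic dynamics and all nominal couplings, which may be directed or synaptic. Some coordinates may be phases. The Kuramoto model of [1] has $d=1$ and $h=\sin$.

For a partition of the nodes into clusters $\mathcal C_1,\dots,\mathcal C_r$, the cluster synchronization manifold is

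$$\mathcal M=\{x:\ x_i=x_j\text{ whenever }i,j\text{ share a cluster}\}.$$

**Assumption 1** (*Analyticity and invariance*). The maps $f$ and $h$ are real analytic, and $f$ is tangent to $\mathcal M$, where it generates the flow $\phi_t$. The set $\Lambda\subset\mathcal M$ is nonempty and compact, and $\phi_t\Lambda=\Lambda$ for all $t\in\mathbb R$. △

**Assumption 2** (*Stimulation sites*). Every edge in $\mathcal E_u$ lies inside a cluster. Each connected component of the graph formed by these edges, called a *site*, has at least four nodes. △

A *vibrational control* is a bounded, measurable, periodic $u=(u_{ij})$ whose entries have zero mean. As in [1], $u_{ij}$ and $u_{ji}$ may differ, and instantaneous weights may become negative. The control terms vanish on $\mathcal M$, so they do not alter the synchronized activity.

We say that synchronization on $\Lambda$ is *exponentially stable* if $\Lambda$ is Lyapunov stable for (1) and there are $C,\eta>0$ such that

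$$\operatorname{dist}(x(t),\mathcal M)\le Ce^{-\eta t}\operatorname{dist}(x(0),\mathcal M),\qquad t\ge0,$$

for all $x(0)$ near $\Lambda$.

### B. Preliminary

Identify the transverse space $\mathbb R^{nd}/T\mathcal M$ with $\mathbb R^N$, where $N=(n-r)d$. Let $b_i$ be the class of $\partial/\partial v_i$. For $i,j$ in one cluster, $v_j-v_i$ is a linear form on $\mathbb R^N$. Linearizing (1) along the orbit of $s\in\Lambda$ gives

$$\dot\xi=\Big(J(\phi_ts)+\sum u_{ij}(t)P_{ij}\Big)\xi,\qquad P_{ij}=b_i(v_j-v_i), \tag{2}$$

where $J$ is induced by $Df$. Let $\Phi^u_t(s)$ be the transition matrix from time $0$, and write $\Phi_t=\Phi^0_t$. The transverse growth rate is

$$\lambda(u)=\lim_{t\to\infty}\frac1t\log\max_{s\in\Lambda}\|\Phi_t^u(s)\|.$$

**Lemma 1** (*Connecting Systems (1) and (2)*). Suppose that $\Lambda$ is asymptotically stable within $\mathcal M$. Then synchronization on $\Lambda$ is exponentially stable if and only if $\lambda(u)<0$.

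This is standard (cf. [16]); Appendix A gives a proof. Next, we describe the structure that no input can change.

**Definition 1** (*Blocks*). A subspace $V\subset\mathbb R^N$ is *rigid* at $s$ if, for all $t\in\mathbb R$, the space $\Phi_t(s)V$ is invariant under every $P_{ij}$ in (2). A *block* at $s$ is a quotient $W=V/V'$ of rigid subspaces $V'\subsetneq V$. It is *reducible* if a rigid subspace lies strictly between $V'$ and $V$. △

The whole space $\mathbb R^N$ is always a block. We give blocks their quotient Euclidean norms and write $X|_W$ for an induced map. The triples $(s,V',V)$ form a compact space, being a closed subset of $\Lambda$ times a finite union of flag manifolds. The maps $\Phi_t$ define a continuous flow on this space. Set

$$\lambda^*=\lim_{t\to\infty}\frac1t\ \max_{s\in\Lambda}\ \max_{W\text{ block at }s}\ \frac{\log\big|\det\big(\Phi_t(s)|_W\big)\big|}{\dim W}. \tag{3}$$

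Both limits above exist by subadditivity. The number $\lambda^*$ depends only on the uncontrolled network, the set $\Lambda$, and the sites.

## III. VIBRATIONAL CONTROL: GENERAL RESULTS

Zero-mean inputs cannot change the rate at which volume grows in a block. Our main result states that there is no other obstruction.

**Theorem 1** (*Exact threshold for vibrational stabilization*). Under Assumptions 1 and 2:

(i) every vibrational control satisfies $\lambda(u)\ge\lambda^*$;

(ii) for all $\lambda>\lambda^*$ and $\Omega>0$, there is a vibrational control with $\lambda(u)<\lambda$ whose entries are finite sums of sinusoids with frequencies above $\Omega$.

In particular, if $\Lambda$ is asymptotically stable within $\mathcal M$, then vibrational control can make synchronization on $\Lambda$ exponentially stable if and only if $\lambda^*<0$.

The proof is in Appendix F and uses the construction of Section IV-A.

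**Remark 1** (*Role of measurement*). The proof of (i) still applies if the input depends on $s$, with a common period and zero mean for each $s$. Knowing the synchronized trajectory therefore gives no better worst-case rate than one open-loop signal. △

For a single site $S$, the threshold has a more familiar form. Define the controllable and unobservable subspaces

$$R(s)=\operatorname{span}\{\Phi_t(s)^{-1}b_i:\ t\in\mathbb R,\ i\in S\},$$

$$O(s)=\{\xi:\ (v_i-v_j)(\Phi_t(s)\xi)=0\ \text{ for all }t\in\mathbb R,\ i,j\in S\}.$$

They are measurable in $s$ and are carried along by $\Phi_t$. For an ergodic probability measure $\mu$ on $\Lambda$, they divide the $N$ Lyapunov exponents of $\Phi_t$ into two groups. We call those on $R/(R\cap O)$ *accessible*, and those on $R\cap O$ and $\mathbb R^N/R$ *hidden*. Let $\chi_{\rm av}(\mu)$ be the average of the accessible exponents, counted with multiplicity. Let $\chi_{\rm hid}(\mu)$ be the largest hidden exponent, or $-\infty$ if there is none.

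**Theorem 2** (*Vibrations average the accessible exponents*). Under Assumptions 1 and 2, with a single site,

$$\lambda^*=\max_{\mu\text{ ergodic}}\ \max\{\chi_{\rm av}(\mu),\ \chi_{\rm hid}(\mu)\}.$$

The proof is in Appendix G.

**Remark 2** (*Choice of location*). If no exponent is hidden, then $\lambda^*=\frac1N\max_\mu\int\operatorname{tr}J\,d\mu$. Taking $W=\mathbb R^N$ in (3) shows that no other placement does better. One such site then matches the optimal rate of any larger set of vibrated connections. △

## IV. CONFIGURING VIBRATIONAL CONTROL

### A. Configuring state-dependent bursts

A short pulse of area $\alpha$ in $u_{ij}$ acts approximately as $e^{\alpha P_{ij}}$. A *burst* is a finite product of such matrices in which the areas on each directed edge sum to zero.

Consider pairs $(T,\Psi)\in[0,\infty)\times C(\Lambda,\mathbb R^{N\times N})$, with the uniform topology and the continuous product

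$$(T',\Psi')(T,\Psi)=\big(T+T',(\Psi'\circ\phi_T)\Psi\big).$$

Let $\Sigma$ be the closed semigroup generated by the free motions $(t,\Phi_t)$, $t\ge0$, and the pairs $(0,g)$ with $g$ a burst. We call its elements *schedules*. A burst preserves each block and has determinant one on it. Hence every schedule satisfies

$$\Psi W=\Phi_TW,\qquad |\det(\Psi|_W)|=|\det(\Phi_T|_W)|. \tag{4}$$

**Lemma 2** (*Realization by sinusoids*). Suppose that a schedule has $T>0$ and $\max_\Lambda\|\Psi\|<e^{\lambda T}$. Then the conclusion of Theorem 1(ii) holds for this $\lambda$ and every $\Omega$.

The proof is in Appendix B. We next identify maps that can be produced in zero time. Define

$$\mathfrak g=\{X\in C(\Lambda,\mathbb R^{N\times N}):\ (0,e^{tX})\in\Sigma\text{ for all }t\in\mathbb R\}.$$

Call a function on $\Lambda$ analytic if it is the restriction of an analytic function on $\mathcal M$. Denote its derivative along the flow by a dot, and put

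$$\nabla X=\dot X+[X,J],\qquad X^{[t]}=\Phi_t^{-1}(X\circ\phi_t)\Phi_t.$$

Then $\nabla$ is a derivation and $\frac{d}{dt}X^{[t]}=(\nabla X)^{[t]}$. Let $\mathcal A$ be the real associative algebra generated by $I$ and all $\nabla^kP_{ij}$, with $k\ge0$ and $\{i,j\}\in\mathcal E_u$. Since $P_{ij}^{[t]}(s)$ is analytic in $t$, the rigid subspaces at $s$ are exactly the invariant subspaces of $\mathcal A(s)=\{X(s):X\in\mathcal A\}$.

**Lemma 3** (*Instantaneous commutators*). The set $\mathfrak g$ is a closed linear space, and $[X,Y]\in\mathfrak g$ for all $X,Y\in\mathcal A$.

The proof is in Appendix C. Elements of $\mathcal A$ depend on $s$, so the lemma allows an open-loop input to imitate state-dependent control. We now make this precise.

For distinct nodes of one site,

$$[P_{ij},P_{jk}]=P_{ik}-P_{ij}. \tag{5}$$

By connectivity, $\mathcal A$ contains $P_{ik}$ for all $i,k$ in one site. Fix a site $S$ and an edge $\{p,o\}$ in it. Set

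$$b=b_p,\qquad c=v_p-v_o,\qquad E=bc=-P_{po}.$$

Since $cb=1$, the matrix $E$ is a rank-one projection. We say that $S$ *acts on* a block $W$ if $E|_W\ne0$. The trace of $E|_W$ is continuous and equals $0$ or $1$, so this property is open, closed, and flow-invariant. For $i,j\in S$ we have $P_{ij}=(P_{ip}-P_{io})E(P_{pj}-P_{pi})$. Thus, if $S$ does not act on $W$, all these $P_{ij}$ vanish on $\Phi_tW$ for all $t$. In particular,

$$\text{if no site acts on }W,\text{ then }\mathcal A(s)\text{ acts on }W\text{ by scalars.} \tag{6}$$

The ring of real-analytic germs along a compact cube is Noetherian [17]. After lifting any phases, apply this to the module generated by $\mathcal A$. We obtain $X_1,\dots,X_M\in\mathcal A$, with $M\ge N$, whose values span $\mathcal A(s)$ at every $s\in\Lambda$. Let $\mathsf B$ have columns $X_\alpha b$, let $\mathsf C$ have rows $cX_\alpha$, and put $\mathsf H=\mathsf C\mathsf B$.

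Write $s\sim s'$ if $cX(s)b=cX(s')b$ for all $X\in\mathcal A$. A function is *visible* from $S$ if it is continuous and constant on the classes of $\sim$.

**Lemma 4** (*What a site can see and do*).

(i) For every visible $K:\Lambda\to\mathbb R^{M\times M}$, the function $\mathsf BK\mathsf C-\operatorname{tr}(K\mathsf H)E$ lies in $\mathfrak g$. It induces zero on every block on which $S$ does not act.

(ii) The rank of $\mathsf H(s)$ is the least dimension of a block at $s$ on which $S$ acts, and so is constant along orbits. Suppose that $S$ acts on a block $W$ at $s$. If $\dim W>\operatorname{rank}\mathsf H(s)$, then $W$ is reducible. Otherwise, $\mathsf C(s)$ maps $W$ isomorphically onto $\operatorname{ran}\mathsf H(s)$, with inverse induced by $\mathsf B\mathsf H^\dagger$.

(iii) Each $\mathsf H\circ\phi_t$ is visible. For each schedule, $(\mathsf C\circ\phi_T)\Psi\mathsf B$ is a positive scalar function times a visible function.

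The proof is in Appendix D.

Fix $\lambda>\lambda^*$, and denote the $m$th power of a schedule by $(mT,\Psi_m)$. A schedule with $T>0$ is *good* on a flow-invariant set of blocks if there are $C$ and $\lambda'<\lambda$ such that $\|\Psi_m|_W\|\le Ce^{\lambda'mT}$ for all $m\ge0$ and all $W$ in the set. We construct good schedules by induction on the dimension of the blocks.

**Lemma 5** (*Equalizing growth*). Let $2\le k\le N$, and let $(T,\Psi)$ be good on the blocks of dimension less than $k$.

(i) It is good on the reducible blocks of dimension $k$.

(ii) Let $\mathcal Y$ be the set of $k$-dimensional blocks on which a given site acts. There are $m\ge1$ and $X\in\mathfrak g$ such that $(mT,\Psi_me^X)$ is good on $\mathcal Y$, and $X$ induces zero on every other block of dimension at most $k$.

The proof is in Appendix E.

### B. Networks of identical neurons

Consider a connected undirected graph with positive weights $a_{ij}$ and Laplacian $L$, and the gap-junction network

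$$\dot x_i=F(x_i)+\mathbf e\sum_j\big(a_{ij}+u_{ij}(t)\big)(v_j-v_i), \tag{7}$$

where $F$ is analytic and $u_{ij}=0$ outside $\mathcal E_u$. There is one cluster, and we identify $\Lambda$ with an invariant set of $F$. On $\mathbf 1^\perp\otimes\mathbb R^d$,

$$J=I\otimes DF-L\otimes\mathbf e\mathbf e^\top.$$

The *clamped equation* is obtained from the variational equation of one neuron by deleting the first row and column of $DF$. In the Hodgkin–Huxley model it is diagonal with negative entries, and hence exponentially stable along any cycle.

**Theorem 3** (*Three connections suffice*). Let $\Lambda$ be an asymptotically stable periodic orbit of $F$ along which the clamped equation is exponentially stable. Fix a connected graph and one site with at least four nodes, such as a tree with three edges. For Lebesgue-almost all positive weights, a vibrational control on this site makes synchronization of (7) on $\Lambda$ exponentially stable.

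The proof is in Appendix H. The theorem places no limit on the size of the network or on how unstable its synchrony is without control.

Now let $\Lambda$ be arbitrary, and let the site contain all $n\ge4$ nodes. Then $O(s)$ consists of the solutions whose voltage part vanishes identically, and the coupling term vanishes on these. The same holds for the adjoint solutions that annihilate $R(s)$. Hence $O=\mathbf 1^\perp\otimes O_0$ and $R=\mathbf 1^\perp\otimes R_0$, where $O_0$ and $R_0$ are the unobservable and controllable subspaces of one neuron with input $\mathbf e$ and output $v$. Put $\bar\ell=\operatorname{tr}L/(n-1)$. Theorem 2 gives the following.

**Corollary 1** (*Dissipation determines the rate*). If the site contains all $n\ge4$ nodes, and $R_0=\mathbb R^d$ and $O_0=0$ throughout $\Lambda$, then

$$\lambda^*=\frac1d\Big(\max_\mu\int\operatorname{div}F\,d\mu-\bar\ell\Big).$$

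For such an attractor, nonpositive mean divergence under every invariant measure implies stabilizability at any positive mean coupling. The next example shows that a single exceptional orbit can change the rate.

**Example 1** (*Lorenz nodes*). Let $\Lambda$ be the global attractor of

$$\dot v=10(y-v),\qquad \dot y=28v-y-vz,\qquad \dot z=vy-\tfrac83z,$$

and let the site contain all $n\ge4$ nodes.

A nonzero variational solution with vanishing first entry requires $v\equiv0$. For an adjoint solution with vanishing first entry, the other two entries are orthogonal to $(28-z,\,y)$ and, by differentiation, to $(28+\frac53z,\,\frac53y)$. These vectors have determinant $\frac23y(28-5z)$. By analyticity, such a solution can be nonzero only if $y\equiv0$ or $z\equiv28/5$.

The only complete bounded orbit with $v\equiv0$ or $y\equiv0$ is the origin. If $z\equiv28/5$, then $(v,y)$ is a bounded solution of a linear saddle and vanishes, which contradicts $\dot z=0$. Thus every ergodic measure other than the one at the origin has no hidden exponent, and has $\chi_{\rm av}=-(41/3+\bar\ell)/3$. At the origin, $\chi_{\rm av}=-(11+\bar\ell)/2$ and $\chi_{\rm hid}=-8/3$. Therefore $\lambda^*=-8/3$ for every connected graph and all positive weights. △

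## V. CONCLUSIONS

For analytic networks with diffusive stimulation sites of at least four nodes, volume growth on blocks determines the best transverse rate under vibrational control. The mechanism proposed in [1] thus extends to neurons with internal variables, to chaotic activity, and to localized stimulation. Our inputs may have very large amplitudes and many harmonics, and we do not estimate the basin of attraction. The optimal rate under physiological amplitude limits, and the case of smaller sites, are not settled here.

## APPENDIX

### A. Proof of Lemma 1

Differentiating the stability estimate at points of $\Lambda$ gives $\lambda(u)\le-\eta$.

Conversely, suppose $\lambda(u)<0$. Choose a multiple $\tau$ of the period with $\|\Phi^u_\tau\|<1/2$ on $\Lambda$, and write $x=(s,\xi)$ with $s\in\mathcal M$. The time-$\tau$ map is $C^1$ and preserves $\xi=0$, so it at least halves $|\xi|$ near $\Lambda$. Sublevel sets of a Lyapunov function give arbitrarily small compact neighborhoods $D$ of $\Lambda$ in $\mathcal M$ with $\phi_\tau D\subset\operatorname{int}D$. For small $\varepsilon$, the time-$\tau$ map sends $D\times\{|\xi|\le\varepsilon\}$ into itself. Iteration, together with Gronwall's inequality between multiples of $\tau$, proves the claim. ∎

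### B. Proof of Lemma 2

The inequality is strict, so we may assume that the schedule is a finite product of generators. Replace each factor $e^{\alpha P_{ij}}$ by a pulse $u_{ij}=\alpha/\varepsilon$ of length $\varepsilon$. This gives zero-mean inputs on $[0,T_\varepsilon]$ with bounded $L^1$ norms. As $\varepsilon\to0$, we have $T_\varepsilon\to T$, and the transition matrices tend uniformly to $\Psi$.

Each burst has zero area and length $O(\varepsilon)$, so each fixed Fourier coefficient tends to zero. By Gronwall's inequality, the transition matrix is Lipschitz in $u$ on bounded subsets of $L^1$, uniformly in $s$. For small $\varepsilon$ we can therefore delete all harmonics of frequency at most $\Omega$, and then take a Fejér mean of high order, while keeping $\max_\Lambda\|\Phi^u_{T_\varepsilon}\|<e^{\lambda T_\varepsilon}$. The periodic extension satisfies $\lambda(u)<\lambda$. ∎

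### C. Proof of Lemma 3

*Step 1: two rules.* For $\tau\ge0$ and a continuous matrix function $Y$, let $\Phi_t^{\tau,Y}$ be the transition matrix of $\dot\xi=Y(\phi_{\tau t}s)\xi$. Consider the pairs $(\tau,Y)$ such that $(\tau t,\Phi^{\tau,Y}_t)\in\Sigma$ for all $t\ge0$. They form a closed cone, by continuous dependence and time rescaling. The cone is convex, because rapid alternation of two pairs converges uniformly to the motion of their sum.

It follows that $\mathfrak g$ is a closed linear space. The group commutator formula shows that it is a Lie algebra. Let $\mathcal D$ be the closed convex set of those $Y$ for which $(1,Y)$ lies in the cone. Then $J\in\mathcal D$, and the following rules hold.

- **(R1)** If $Y+tX\in\mathcal D$ for all real $t$, then $X\in\mathfrak g$. To see this, divide $(1,Y+tX)$ by $|t|$ and let $t\to\pm\infty$.
- **(R2)** If $Y\in\mathcal D$, $X\in\mathfrak g$ is analytic, and $g=e^X$, then $g^{-1}Yg-g^{-1}\dot g\in\mathcal D$. Indeed, its transition matrix is $(g^{-1}\circ\phi_t)\Phi^{1,Y}_tg$.

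*Step 2: constant elements.* Let $\mathfrak l$ be the Lie algebra generated by the matrices $P_{ij}$ in (2). The bursts form a group that is normalized by the pulses $e^{\alpha P_{ij}}$ and contains their commutators. The Lie algebra of its closure therefore contains $[\mathfrak l,\mathfrak l]$, and so $[\mathfrak l,\mathfrak l]\subset\mathfrak g$.

Choose a root $o$ in each site $S$, and let $I_S=S\setminus\{o\}$, so that $|I_S|\ge3$. For $p,q\in I_S$, define

$$E_{pq}=b_p(v_q-v_o),\qquad Z_q=\Big(\sum_{i\in S}b_i\Big)(v_q-v_o).$$

By (5), these matrices span $\mathfrak l$. The $E_{pq}$ multiply as matrix units, and products across sites vanish. Put $E_p=E_{pp}$ and $E_0=I-\sum_pE_p$. For $p,q\in\{0\}\cup\bigcup_SI_S$, say that $X$ has *type* $(p,q)$ if $X=E_pXE_q$.

The matrix $Z_q=[Z_q,E_q]$ has type $(0,q)$ and lies in $\mathfrak g$. For distinct $p,q\in I_S$, the commutators $E_{pq}=[E_p,E_{pq}]$ and $E_p-E_q=[E_{pq},E_{qp}]$ also lie in $\mathfrak g$.

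Let $\Delta=\sum_{p\neq0} t_pE_p$ with $\sum_{p\in I_S}t_p=0$ for each site, and set $t_0=0$. Bracketing with $\Delta\in\mathfrak g$ multiplies type $(p,q)$ by $t_p-t_q$. For $p\ne q$, these linear functions of $\Delta$ are nonzero and distinct. Indeed, a nontrivial relation would have a constant nonzero coefficient on some $I_S$, and hence three coefficients of one sign, whereas at most two are available. Consequently, each component $E_pXE_q$, $p\ne q$, of an element $X\in\mathfrak g$ lies in $\mathfrak g$.

*Step 3: decoupling the sites.* The matrices $I+tE_{pq}$, $p\ne q$, generate $\Gamma=\prod_S SL(I_S)$. By (R2), $\mathcal D$ is invariant under conjugation by $\Gamma$. Since $|I_S|\ge3$, the average of the conjugates of $J$ over $\Gamma_c=\prod_SSO(I_S)$ is

$$J_0=E_0JE_0+\sum_S\frac{\operatorname{tr}(\Pi_SJ)}{|I_S|}\Pi_S,\qquad \Pi_S=\sum_{p\in I_S}E_p.$$

This function commutes with $\Gamma$. Let $U$ be the span of the $\Gamma$-orbit of $J-J_0$. It is finite-dimensional. Every $Y\in U$ satisfies $E_0YE_0=0$ and $\operatorname{tr}(\Pi_SY)=0$, and so has zero average over $\Gamma_c$.

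Suppose that a linear functional $\ell$ on $U$ is at most $C_0$ on the orbit. For $Y$ in the orbit, the function $g\mapsto\ell(g^{-1}Yg)$ on $\Gamma_c$ has mean zero and is at most $C_0$. Its $L^1$ norm is therefore at most $2C_0$. These functions lie in a finite-dimensional space, so they are uniformly bounded. Thus $|\ell|$ is bounded on the orbit. Each polynomial $t\mapsto\ell((I-tE_{pq})Y(I+tE_{pq}))$ is then constant. Hence $\ell$ is constant on the orbit, and averaging gives $\ell=0$.

By separation, the closed convex hull of the orbit is $U$. Therefore $J_0+U\subset\mathcal D$. In particular, $J_0\in\mathcal D$, and $J-J_0\in\mathfrak g$ by (R1).

*Step 4: differentiation.* For $p\ne q$, let $\mathfrak g_{pq}$ be the space of analytic elements of $\mathfrak g$ of type $(p,q)$. The derivation $\nabla_0X=\dot X+[X,J_0]$ preserves types. For $X\in\mathfrak g_{pq}$, we have $X^2=X\dot X=XJ_0X=0$. Rule (R2) with $g=I+tX$ gives $J_0-t\nabla_0X\in\mathcal D$ for all $t$. By (R1), $\nabla_0\mathfrak g_{pq}\subset\mathfrak g_{pq}$.

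*Step 5: products.* For distinct $p,q,l$, we have $\mathfrak g_{pq}\mathfrak g_{ql}\subset\mathfrak g_{pl}$, because such a product equals a commutator. We claim that also

$$\mathfrak g_{pq}\,\mathfrak g_{qq'}\,\mathfrak g_{q'l}\subset\mathfrak g_{pl}\qquad(p\ne l).$$

This follows by grouping the factors, unless $q'=p$ and $l=q$. In that case call the factors $X,Y,Z$. If $q\in I_S$, pick $j\in I_S\setminus\{p,q\}$ and write $XYZ=(XE_{qj})((E_{jq}Y)Z)$. If $q=0$, pick $j\ne p$ in the set $I_S$ containing $p$ and write $XYZ=(X(YE_{pj}))(E_{jp}Z)$. Every multiplication now involves three distinct indices, which proves the claim.

It follows that

$$\mathcal A'=\mathbb RI+\sum_{p\ne q}\big(\mathfrak g_{pq}+\operatorname{span}(\mathfrak g_{pq}\mathfrak g_{qp})\big)$$

is an associative algebra. It is closed under $\nabla_0$ and contains every $P_{ij}$ in (2).

It also contains $J-J_0$. The off-diagonal components lie in $\mathcal A'$ by Steps 2 and 3. The remainder is $D=\sum_{p\neq 0} d_pE_p\in\mathfrak g$, where the functions $d_p$ sum to zero on each $I_S$. Summing $[D,E_{pq}]E_{qp}=(d_p-d_q)E_p$ over $q\in I_S\setminus\{p\}$ shows that $d_pE_p\in\mathcal A'$. Hence $\mathcal A'$ is closed under $\nabla=\nabla_0+[\,\cdot\,,J-J_0]$, and $\mathcal A\subset\mathcal A'$.

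Finally, the identity $[XY,Z]=[X,YZ]+[Y,ZX]$ shows that every commutator in $\mathcal A'$ is a sum of terms $[X,Z]$ with $X\in\mathfrak g_{pq}$ and $Z\in\mathcal A'$. If $Z\in\mathfrak g_{p'q'}$, such a term is a bracket in $\mathfrak g$. If $Z\in\mathfrak g_{p'q'}\mathfrak g_{q'p'}$, it lies in $\mathfrak g_{pq}$ by the claim. ∎

### D. Proof of Lemma 4

(i) The set $\mathcal F=\{cXb:X\in\mathcal A\}$ is an algebra containing $1$, since $(cXb)(cYb)=cXEYb$. By the Stone–Weierstrass theorem, its uniform closure consists of the visible scalar functions. If $\varphi=cXb$, then $\varphi E=EXE\in\mathcal A$. Moreover,

$$\mathsf BK\mathsf C-\operatorname{tr}(K\mathsf H)E=\sum_{\alpha,\beta}\big[X_\alpha(K_{\alpha\beta}E),\,EX_\beta\big].$$

By Lemma 3, this lies in $\mathfrak g$ when the entries of $K$ lie in $\mathcal F$, and hence for all visible $K$. Each term vanishes on a block where $E$ does.

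(ii) The subspaces $\operatorname{ran}\mathsf B=\mathcal A(s)b$ and $\ker\mathsf C=\{\xi:c\mathcal A(s)\xi=0\}$ are rigid. The first contains $b$ and the second does not. Thus $S$ acts on $\operatorname{ran}\mathsf B/(\operatorname{ran}\mathsf B\cap\ker\mathsf C)$, which has dimension $\operatorname{rank}\mathsf H$.

Suppose that $S$ acts on $W=V/V'$. Then $b\in V\setminus V'$. Since $EV'\subset V'\cap\mathbb Rb=0$, we have $cV'=0$. Hence $\operatorname{ran}\mathsf B\subset V$ and $V'\subset\ker\mathsf C$, so $\mathsf H$ factors as $\mathbb R^M\to W\to\mathbb R^M$. It follows that $\operatorname{rank}\mathsf H\le\dim W$, with equality exactly when the first map is onto and the second is injective. If equality fails, the image of the first map or the kernel of the second is a proper nonzero invariant subspace of $W$. If it holds, the formula for the inverse follows from $\mathsf C\mathsf B\mathsf H^\dagger=\mathsf H\mathsf H^\dagger$.

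(iii) For $\varphi\in\mathcal F$, we have $\dot\varphi=c\nabla(\varphi E)b\in\mathcal F$, because $c[E,J]b=0$. By analyticity in time, $s\sim s'$ implies $\phi_ts\sim\phi_ts'$. Thus $\mathsf H\circ\phi_t$ is visible.

Let $\hat{\mathcal A}$ consist of the continuous matrix functions $X$ such that, for each pair $s,s'$, the value $(X(s),X(s'))$ lies in the finite-dimensional algebra $\{(Y(s),Y(s')):Y\in\mathcal A\}$. This is a closed algebra, and $cXb$ is visible for every $X\in\hat{\mathcal A}$.

If $X\in\mathcal A$, all derivatives of $X^{[t]}$ at $t=0$ lie in $\mathcal A$, so $X^{[t]}\in\hat{\mathcal A}$ by analyticity. The same conclusion holds for $X\in\hat{\mathcal A}$, by matching $X$ with an element of $\mathcal A$ at $\phi_ts$ and $\phi_ts'$. Taking products and limits, every schedule has the form $\Psi=\Phi_Tg$ with $g\in\hat{\mathcal A}$.

Put $\kappa_t(s)=\exp\int_0^tcJ(\phi_\tau s)b\,d\tau$. Since $c\nabla E=cJ-(cJb)c$, the row vector $\rho_t=\kappa_t^{-1}c\Phi_t$ solves $\partial_t\rho_t=\rho_t(\nabla E)^{[t]}$. Therefore $\rho_t=cU_t$, where $U_t\in\hat{\mathcal A}$ solves $\partial_tU_t=U_t(\nabla E)^{[t]}$ with $U_0=I$. The entries of $(\mathsf C\circ\phi_T)\Psi\mathsf B$ are

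$$\kappa_T\;c\,U_TX_\alpha^{[T]}gX_\beta\,b,$$

which proves the claim. ∎

### E. Proof of Lemma 5

(i) Let $W'$ be a proper nonzero invariant subspace of $W$. Split each image of $W$ into the image of $W'$ and its orthogonal complement. Each step of $\Psi$ is then block triangular, with a uniformly bounded off-diagonal part. The diagonal parts are the maps on the smaller blocks $W'$ and $W/W'$. Expanding the product gives $\|\Psi_m|_W\|\le C'(m+1)e^{\lambda'mT}$, which suffices.

(ii) The idea is to equalize growth between the first and last times at which $\mathsf H$ is far from losing rank. Before and after that interval, the existing schedule already works. We must do this by a correction that is continuous and visible.

*Step 1: nearly reducible blocks.* Let $\sigma(s)$ be the $k$th largest singular value of $\mathsf H(s)$. By Lemma 4(ii), a block in $\mathcal Y$ with $\sigma(s)=0$ is reducible. Using (i), replace the schedule by a power and choose $\lambda'\in(\lambda^*,\lambda)$ so that $\|\Psi|_W\|<e^{\lambda'T}$ on all such blocks. Since $\mathcal Y$ is compact, there is $\delta>0$ such that

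$$\|\Psi(s)|_W\|\le e^{\lambda'T}\qquad\text{if }W\in\mathcal Y\text{ and }\sigma(s)<3\delta. \tag{8}$$

The constants $C$ below do not depend on $m$, $s$, or $W$.

*Step 2: weights.* Fix $m$, and work on the closed set $\Lambda_k=\{\operatorname{rank}\mathsf H\le k\}$. It contains the base points of $\mathcal Y$ and is a union of classes of $\sim$. For $0\le l\le m$, put $s_l=\phi_{lT}s$ and $\sigma_l=\sigma(s_l)$, and let $\bar\sigma=\max_l\sigma_l$. For $0\le i\le j\le m$, define

$$w_{ij}=(\sigma_i-\delta_{ij})^+(\sigma_j-\delta_{ij})^+\prod_{l\notin[i,j]}(3\delta-\sigma_l)^+,$$

where $(\cdot)^+$ is the positive part, $\delta_{ii}=\delta$, and $\delta_{ij}=2\delta$ for $i<j$.

If $\bar\sigma>\delta$, some weight is positive. When $\bar\sigma\ge3\delta$, take the first and last indices with $\sigma_l\ge3\delta$. Otherwise, take $i=j$ at a maximum. On $\{\bar\sigma>\delta\}$, normalize the weights to sum to one. If $\bar\sigma\le2\delta$, only weights with $i=j$ can be positive.

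*Step 3: the correction.* Where $\bar\sigma>\delta$, the space $Y_s=\operatorname{ran}\mathsf H(s)$ has dimension $k$. By Lemma 4(ii), the map

$$\Theta_l=\mathsf C(s_l)\Psi_l(s)\mathsf B(s)\mathsf H(s)^\dagger$$

is injective on $Y_s$. Let $Q_l$ be $\Theta_l^\top\Theta_l$ on $Y_s$, scaled to have determinant one. The scaling removes the scalar factor in Lemma 4(iii). Thus $Y_s$, the $Q_l$, and the weights are all visible on this set.

For positive definite matrices, let $A\#_\theta B=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2}$. For $0\le\theta\le1$, this mean is monotone in both arguments [18]. Define a weighted mean of a finite list recursively: take the mean of all but the last matrix, with renormalized weights, and combine it with the last by $\#_\theta$, where $\theta$ is the last weight. If $\theta=1$, take the last matrix.

This mean is monotone and ignores entries of weight zero. It is continuous in the matrices and weights, including at $\theta=1$, because the inner mean stays in a compact set of positive definite matrices. It preserves determinant one, and the mean of multiples $\alpha_qA$ with weights $w_q$ is $(\prod_q\alpha_q^{w_q})A$.

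Fix an order of the pairs $(i,j)$. Let $Q_-$ be the mean of the matrices $Q_i$, and $Q_+$ the mean of the matrices $Q_j$, both with weights $w_{ij}$. Let $\gamma=Q_+^{-1}\#_{1/2}Q_-$ be the positive definite solution of

$$\gamma Q_+\gamma=Q_-.$$

Then $\det\gamma=1$, and $\gamma=I$ where $\delta<\bar\sigma\le2\delta$. Put $Z=\log\gamma$ on $Y_s$ and $Z=0$ on $Y_s^\perp$. Set $K=\mathsf H^\dagger Z$ where $\bar\sigma>\delta$, and $K=0$ elsewhere on $\Lambda_k$.

The function $K$ is visible on $\Lambda_k$. Extend it visibly to $\Lambda$ by Tietze's theorem on the compact Hausdorff space $\Lambda/\!\sim$. Let

$$X=\mathsf BK\mathsf C-\operatorname{tr}(K\mathsf H)E\in\mathfrak g.$$

By Lemma 4(i), $X$ vanishes on blocks on which the site does not act. If the site acts on a block at $s$ of dimension less than $k$, then $s\in\Lambda_k$ and $\bar\sigma=0$, so $X(s)=0$. This proves the last assertion of (ii).

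*Step 4: the estimate.* Let $W\in\mathcal Y$ be based at $s$. If $\bar\sigma\le2\delta$, then $X(s)=0$, and (8) gives $\|\Psi_me^X|_W\|\le e^{\lambda'mT}$.

Otherwise, identify $W$ with $Y_s$ through $\mathsf C(s)$. We have $\operatorname{tr}(K\mathsf H)=\operatorname{tr}Z=0$ and $\mathsf CX=Z\mathsf C$, so $e^X$ acts on $W$ as $\gamma$. Let $G_l$ be the matrix on $Y_s$ of the quadratic form $\xi\mapsto|\Psi_l\xi|^2$, measured in the block $\Psi_lW$. Put $\nu_l=(\det G_l)^{1/k}$.

Suppose that $w_{ij}>0$. The steps starting at indices outside $[i,j]$ satisfy (8), and the step starting at $j$ is bounded. Hence

$$G_i\le e^{2\lambda'iT}G_0,\qquad G_m\le Ce^{2\lambda'(m-j)T}G_j.$$

For $l=i,j$ we have $\sigma_l>\delta$. The isomorphism in Lemma 4(ii) at $s_l$ and its inverse are therefore uniformly bounded, which gives

$$C^{-1}\nu_lQ_l\le G_l\le C\nu_lQ_l.$$

Finally, (3), (4), and $\lambda'>\lambda^*$ give $\nu_j/\nu_i\le Ce^{2\lambda'(j-i)T}$. Combining these bounds yields

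$$Q_i\le\alpha_iG_0,\qquad G_m\le\beta_jQ_j,\qquad \alpha_i\beta_j\le C^4e^{2\lambda'mT},$$

where $\alpha_i=Ce^{2\lambda'iT}/\nu_i$ and $\beta_j=C^2e^{2\lambda'(m-j)T}\nu_j$.

Taking means gives $Q_-\le(\prod\alpha_i^{w_{ij}})G_0$ and $G_m\le(\prod\beta_j^{w_{ij}})Q_+$. Therefore

$$\gamma G_m\gamma\le\Big(\prod\beta_j^{w_{ij}}\Big)Q_-\le C^4e^{2\lambda'mT}G_0.$$

In both cases, $\|\Psi_me^X|_W\|\le C^2e^{\lambda'mT}$, where we take $C\ge1$. For large $m$ this bound is less than $e^{\lambda mT}$. Since $\mathcal Y$ is invariant, the new schedule is good on $\mathcal Y$. ∎

### F. Proof of Theorem 1

(i) The matrix $g_t=\Phi_t^{-1}\Phi^u_t$ solves $\partial_tg_t=\sum u_{ij}(t)P^{[t]}_{ij}g_t$, so it preserves the rigid subspaces. Each $-P_{ij}$ is a projection. Hence $\operatorname{tr}(P^{[t]}_{ij}|_W)$ is an integer that depends continuously on $t$, and is constant. By Liouville's formula and the zero means, $\det(g_t|_W)=1$ at multiples of the period. At those times,

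$$\|\Phi^u_t(s)\|\ge|\det(\Phi_t(s)|_W)|^{1/\dim W}$$

for every block $W$ at $s$. This proves $\lambda(u)\ge\lambda^*$.

(ii) By (3), the schedule $(1,\Phi_1)$ is good on the one-dimensional blocks. Let $k\ge2$, and suppose that a schedule is good on the blocks of dimension less than $k$. Apply Lemma 5(ii) to each site in turn. Each application achieves goodness on its own set $\mathcal Y$. On all other blocks of dimension at most $k$, it only replaces the schedule by a power, so it preserves what was achieved earlier.

The resulting schedule is good on the smaller blocks and on the $k$-dimensional blocks on which some site acts. The remaining $k$-dimensional blocks are reducible by (6), and Lemma 5(i) covers them.

By induction, some schedule is good on all blocks, including $\mathbb R^N$ at every $s\in\Lambda$. A power of it satisfies the hypothesis of Lemma 2, which proves (ii). The final assertion follows from Lemma 1. ∎

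### G. Proof of Theorem 2

The subspaces $R$ and $O$ are rigid, with $b\in R$ and $cO=0$. Hence $\operatorname{ran}\mathsf B\subset R$ and $O\subset\ker\mathsf C$. Conversely, $E$ vanishes on $\mathbb R^N/\operatorname{ran}\mathsf B$ and on $\ker\mathsf C$. All $P_{ij}$ of the site therefore vanish on the images of these spaces under $\Phi_t$. This gives $R=\operatorname{ran}\mathsf B$ and $O=\ker\mathsf C$.

Consider the flag

$$V_0=0,\qquad V_1=R\cap O,\qquad V_2=R,\qquad V_3=\mathbb R^N.$$

By Lemma 4(ii), $V_2/V_1$ has the least dimension among blocks on which the site acts. It is irreducible, since otherwise the site would act on a smaller subspace or quotient of it. By (6), every line in $V_1$ or in $V_3/V_2$ is a block. Oseledets' theorem and (3) now give $\chi_{\rm av}(\mu)\le\lambda^*$ and $\chi_{\rm hid}(\mu)\le\lambda^*$ for every ergodic $\mu$.

For the converse, let $k$ be the least dimension for which (3), restricted to $k$-dimensional blocks, equals $\lambda^*$. On this compact space, $\log|\det(\Phi_t|_W)|$ is the time integral of a continuous function. Take a limit of empirical measures along maximizing orbits, and then an ergodic component. This gives an ergodic measure $\hat\mu$ for which almost every block has volume growth rate $k\lambda^*$. Such blocks are irreducible, by multiplicativity of determinants and minimality of $k$. Let $\mu$ be the projection of $\hat\mu$ to $\Lambda$.

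For an irreducible $W=V/V'$, let $j$ be the least index with $V\cap V_j\not\subset V'$. There is a canonical isomorphism

$$W\cong\frac{(V\cap V_j)+V_{j-1}}{(V'\cap V_j)+V_{j-1}},$$

which commutes with $\Phi_t$. The absolute value of its determinant is a positive measurable function of $W$. By Poincaré recurrence, for almost every $W$ it stays bounded away from zero and infinity along a sequence of times tending to infinity. Along that sequence, a $k$-dimensional subquotient of $V_j/V_{j-1}$ has volume growth rate $k\lambda^*$. If $j=2$, this subquotient is all of $V_2/V_1$, and $\lambda^*=\chi_{\rm av}(\mu)$. Otherwise, $\lambda^*\le\chi_{\rm hid}(\mu)$. ∎

### H. Proof of Theorem 3

Fix an edge $\{i,j\}$ of the site, and let $q\in\mathbb R^n$ be the difference of the $i$th and $j$th basis vectors.

*Step 1: for almost all weights, the vectors $L^kq$ span $\mathbf 1^\perp$.* This property is the nonvanishing of a polynomial in the weights, so one example with nonnegative weights suffices. It holds when $L$ has simple spectrum and $y_i\ne y_j$ for every nonconstant eigenvector $y$.

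Grow a spanning tree from the edge $\{i,j\}$, for which the property is clear. Given a suitable tree on $l$ nodes, attach a leaf with small weight. The old nonzero eigenvalues and their eigenvectors change continuously. The new eigenvalue $\alpha>0$ is simple, and its eigenvector $y$ tends to $(1,\dots,1,-l)$ as the weight tends to zero. Sum $Ly=\alpha y$ over the side of $\{i,j\}$ that does not contain the new leaf. This gives $\pm a_{ij}(y_i-y_j)=\alpha\sum_{\rm side}y_p\ne0$, so the property persists.

*Step 2: hidden Floquet multipliers are multipliers of the clamped equation.* Let $z$ be a multiplier on $O$. It has a nonzero complex Floquet solution $(v,\zeta)$, with voltage part $v(t)\in\mathbf 1^\perp$ and $q^\top v\equiv0$. Suppose that $z$ is not a clamped multiplier.

Whenever $y^\top v\equiv0$ for a constant vector $y$, the function $\sum_py_p\zeta_p$ is a Floquet solution of the clamped equation with multiplier $z$, and so vanishes. The voltage equation then gives $y^\top Lv\equiv0$. Starting from $y=q$ and using Step 1, we obtain $v\equiv0$ and then $\zeta\equiv0$, a contradiction. The same argument for the adjoint equation treats $\mathbb R^N/R$. Hence all hidden exponents are negative.

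*Step 3: the accessible exponents have negative sum.* For each clamped multiplier $z$, let $m_z(\alpha)$ be its algebraic multiplicity as a multiplier of $DF-\alpha\mathbf e\mathbf e^\top$. The characteristic polynomial of the monodromy matrix is analytic in $\alpha$. Hence $m_z(\alpha)\le m_z(0)$ outside a countable set of values. For almost all weights, the nonzero eigenvalues of $L$ avoid these values, because $\det(L-\alpha I)$ is a nonzero polynomial in the weights for each $\alpha\ne0$.

Diagonalizing $L$, we see that the hidden multipliers form a sub-multiset of $n-1$ copies of the multipliers of one neuron. By Liouville's formula, the sum of all transverse exponents is $n-1$ times the sum of the neuron's exponents, minus $\operatorname{tr}L$. The neuron's exponents are nonpositive, since its cycle is stable. Removing the hidden exponents therefore leaves a sum of at most $-\operatorname{tr}L<0$.

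Theorem 2 gives $\lambda^*<0$, and Theorem 1 completes the proof. ∎
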